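\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\vm}{v_{\max}}
\newcommand{\eps}{\varepsilon}

\title{Mixing globally stable populations can create traffic waves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hayat, Piccoli and Xiang proved that linearly stable driver populations remain locally stable when they are mixed on a ring-road. We study how far this extends to global stability. It extends within the Bando--Follow-the-Leader family: if each population is linearly stable at every speed, then every mixture converges from every initial state. It fails arbitrarily close to this family. Take any law of the family whose velocity preference increases strictly beyond the standstill distance, with slope at most a quarter of the sensitivity. We construct two uniformly close laws, equal to it near all equilibria, such that a ring of at least four vehicles is globally stable at all speeds if and only if it contains a single population. One foreign vehicle is enough to sustain waves at suitable densities. In a second example, with a large standstill distance, the waves have almost full amplitude and exist at every equilibrium speed, for all rings with at least two vehicles of each kind and a prescribed bound on runs of identical vehicles. Finally, every finite graph describes the incompatibilities of some family of globally stable populations, on rings where each population present has at least two vehicles.
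\end{abstract}

\section{Introduction}

Cars on a closed track can break into stop-and-go waves although nothing obstructs them \cite{Sugiyama,Stern}. The usual explanation is linear: on a long ring, the uniform flow is unstable when a discriminant computed from the driver's response is negative \cite{Cui}. Real traffic contains several kinds of drivers, and automated vehicles from different manufacturers add more. One would like to certify each kind separately and conclude that any mixture flows smoothly.

At the linear level this is possible. Stability criteria for heterogeneous traffic go back at least to \cite{Mason}; see \cite{ET} for recent ones. Hayat, Piccoli and Xiang \cite{HPX} ask whether the coexistence of populations can create instabilities. They find an explicit critical penetration rate for a stable population mixed with an unstable one. They also prove that stable populations always form a locally stable mixture, in any proportions and any order.

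Local stability does not exclude waves. Numerical continuation shows that a stable uniform flow can coexist with a limit cycle \cite{OWK,MO}. In these examples, however, one population already carries the waves on its own. In the other direction, global convergence is known for a class of cruise controllers, on a ring under a sector condition \cite{KTP}, and for the Bando--Follow-the-Leader (Bando--FTL) model behind a leader of constant speed, under constraints on the parameters \cite{CGK}. Both results concern identical vehicles. This leaves three questions:
\begin{itemize}
\item If each population converges to equilibrium from every initial state, on every ring, does a mixture do so too?
\item If not, is there at least a critical penetration rate above which it does?
\item Which patterns of compatibility between several populations are possible?
\end{itemize}

We first show that the answer to the first question is yes within the Bando--FTL family. There, linear stability of each population at all speeds is necessary and sufficient for global stability of all mixtures.

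Our main result is that the first two answers are no in general, even for uniformly small modifications of a very stable Bando--FTL law that leave it unchanged near its equilibria. For the two laws we construct, the only penetration rates that give global stability at all speeds, on rings of at least four vehicles, are $0$ and $1$. A second construction gives waves of almost full amplitude on arbitrarily long rings, under a bound on runs of identical vehicles. As for the third question, we realize every finite graph. To our knowledge, these are the first examples in which all the populations are globally stable and the waves are due to mixing alone.

The mechanism involves two behaviors. A \emph{late braker} coasts when its gap is somewhat too short, and then brakes hard. It can deepen a trough of speed but never raises a peak, so a ring of late brakers calms down. A \emph{late starter} does the opposite: it can raise a peak but never deepens a trough. In a mixture, each population restores the half of the wave that the other lets decay. Late starting is a classical source of persistent jams in cellular automata \cite{Barlovic}. Our stability proofs use storage functions in the sense of \cite{Willems}. These are modeled on the entropies of relaxation systems \cite{CLL} and written in a variable of Aw--Rascle type \cite{AKMR}.

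Section \ref{sec:model} describes the model and Section \ref{sec:main} states the main results. Section \ref{sec:analysis} contains the stability proofs and defines the two behaviors. Waves are constructed in Section \ref{sec:two} for two populations and in Section \ref{sec:multi} for any number of them.

\section{Traffic model on a ring-road}\label{sec:model}

Vehicles are indexed by $j\in\mathbb Z/n\mathbb Z$, and $j+1$ is the leader of $j$. The headways $h_j$ and speeds $v_j$ obey
\begin{equation}\label{model}
\dot h_j=v_{j+1}-v_j,\qquad \dot v_j=f_j(h_j,\,v_{j+1}-v_j,\,v_j)
\end{equation}
on the state space
\[
X_L=\Big\{(h_j,v_j)_j:\ h_j>0,\ \sum_j h_j=L,\ 0\le v_j\le \vm\Big\}.
\]
A \emph{ring} is a cyclic list of laws $f_j(h,r,v)$, and a \emph{population} is the set of vehicles that follow one law. The ring is \emph{pure} if it has one population.

A \emph{velocity preference} is a Lipschitz nondecreasing function $V:[0,\infty)\to[0,\vm]$ for which there are $0<h_0<h_1\le\infty$ such that $V=0$ on $[0,h_0]$, $V$ is smooth with $V'>0$ on $(h_0,h_1)$, and $V(h)\to\vm$ as $h\to h_1$. We call $h_0$ the standstill distance. The positive part of the hyperbolic tangent profile in \cite[Section 7]{HPX} is an example with $h_1=\infty$. We use two classes of laws.

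\begin{itemize}
\item \textit{Bando--FTL laws} \cite{Bando,GHR}. With a sensitivity $a>0$ and a weight $b>0$,
\begin{equation}\label{bando}
f^0(h,r,v)=a\big(V(h)-v\big)+b\,\frac{r}{h^2}.
\end{equation}
For $h\in(h_0,h_1)$, the discriminant of \cite{Cui,HPX} at the equilibrium $(h,V(h))$ is
\begin{equation}\label{disc}
\Delta(h)=a\Big(a+\frac{2b}{h^2}-2V'(h)\Big).
\end{equation}

\item \textit{Softenings of a Bando--FTL law.} These are the locally Lipschitz laws $f$, smooth wherever $V$ is, with the following properties. First, $f=f^0$ for small $h$ and on a neighborhood of $\{f^0=0\}$, and $0<f/f^0\le1$ elsewhere. Second, $\partial_rf>0$, $\partial_vf<0$, and $f(\cdot,0,v)$ is nondecreasing, with positive derivative on $(h_0,h_1)$.
\end{itemize}

A softening thus acts in the same direction as $f^0$, and never more strongly. It satisfies the physical sign conditions of \cite{HPX} wherever $f^0$ does. It has the same equilibria and the same linearizations as $f^0$.

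As in \cite{HPX}, equilibria are labeled by their speed. A speed $\bar v\in(0,\vm)$ determines the headways $\bar h_j=V_j^{-1}(\bar v)$ and the length $L=\sum_j\bar h_j$.

\begin{defn}
A ring is \emph{globally stable} if, for every $\bar v\in(0,\vm)$, the equilibrium is locally exponentially stable and attracts every solution in $X_L$. The ring \emph{carries waves at speed} $\bar v$ if, for a nonempty open set of initial data in the corresponding $X_L$,
\[
\liminf_{t\to\infty}v_j(t)<\limsup_{t\to\infty}v_j(t)\qquad\text{for all }j.
\]
\end{defn}

\section{Main results}\label{sec:main}

We start from the following local result, stated here for the laws above.

\begin{thm}[{\cite{Cui}, \cite[Theorems 3.1, 3.2 and 6.1]{HPX}}]\label{thm:local}
If $\Delta_j(\bar h_j)\ge0$ for every vehicle, then the equilibrium is locally exponentially stable. If a law has $\Delta(\bar h)<0$, then this equilibrium is unstable on its pure rings with $n$ large enough.
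\end{thm}

Within the Bando--FTL family, this has an exact global counterpart.

\begin{thm}\label{thm:bando}
Consider finitely many Bando--FTL laws, each with its own $a$, $b$ and $V$. The following are equivalent.
\begin{itemize}
\item[(1)] Each law has $\Delta\ge0$ at all of its equilibria.
\item[(2)] Every pure ring is locally exponentially stable at every speed.
\item[(3)] Every ring made of these laws is globally stable.
\end{itemize}
\end{thm}

The next theorem shows that this does not survive uniformly small changes of the laws.

\begin{thm}\label{thm:pair}
Let $f^0$ be a Bando--FTL law with $h_1=\infty$ and $a\ge4\sup V'$, and let $\gamma>0$. There are softenings $f^1,f^2$ of $f^0$, with $\sup|f^i-f^0|\le\gamma$, such that:
\begin{itemize}
\item[(1)] every pure ring of $f^1$ or of $f^2$ is globally stable;
\item[(2)] every ring of at least four vehicles that contains both populations, in any proportion and any order, carries waves at some speed.
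\end{itemize}
\end{thm}

All these rings have the same linearization as the pure ring of $f^0$, for which $\Delta\ge a^2/2$. Hence neither data near equilibrium nor a convergence test on each population alone can guarantee that a mixture converges.

In Theorem \ref{thm:pair} the speed depends on the size of the ring, and the waves we construct are small. With a bound on runs of identical vehicles and a different base law, both restrictions disappear.

\begin{thm}\label{thm:large}
Let $V_0$ be a velocity preference with $h_1<\infty$, and let $a\ge4\sup V_0'$ and $b>0$. Fix an integer $R\ge1$ and $\gamma\in(0,1/2)$. For every sufficiently large $\ell$, the Bando--FTL law with $V(h)=V_0((h-\ell)_+)$ has two softenings such that:
\begin{itemize}
\item[(1)] every pure ring is globally stable;
\item[(2)] every ring with at least two vehicles of each population, and with at most $R$ consecutive vehicles of the same population, carries waves at every speed $\bar v\in(0,\vm)$. These waves satisfy
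\[
\liminf_{t\to\infty}v_j(t)\le\gamma\,\vm,\qquad \limsup_{t\to\infty}v_j(t)\ge(1-\gamma)\,\vm\qquad\text{for all }j.
\]
\end{itemize}
\end{thm}

The two laws depend on $R$ and $\gamma$, but not on the ring or on $\bar v$. Theorem \ref{thm:pair} is the case of a single edge in Theorem \ref{thm:graph}, which treats any number of populations.

\begin{rmk}
The laws are counterexamples and are not calibrated to data. The waves are free of collisions and persist for all time, but we do not prove that they are periodic.
\end{rmk}

\section{Analysis of the system}\label{sec:analysis}

\subsection{Bounds and an entropy identity}\label{sec:entropy}

\begin{lem}\label{lem:compact}
If all the laws are Bando--FTL laws or softenings, then every solution exists for all $t\ge0$ and stays in a compact subset of $X_L$.
\end{lem}

\begin{proof}
While all speeds lie in $[0,\vm]$, we have $\dot v_j\ge0$ at $v_j=0$ and $\dot v_j\le0$ at $v_j=\vm$. So these bounds persist. Let $\underline h>0$ be so small that $V=0$ and $f=f^0$ for $h\le\underline h$. In that region $\frac{d}{dt}(v+b/h)=-av\le0$. Therefore $b/h(t)\le\vm+b/\min(h(0),\underline h)$.
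\end{proof}

Consider one vehicle, with state $(h,v)$ and leader speed $w$, and put $r=w-v$ and $e=V(h)-v$. Let $\Lambda$ be a $C^1$ function such that $Q=\Lambda-V$ maps $(0,\infty)$ onto $\mathbb R$, with $Q'$ bounded below by a positive constant. Define
\begin{equation}\label{coords}
z=\Lambda(h)-v,\qquad \xi=Q^{-1}(z),\qquad c=V(\xi).
\end{equation}
Then $Q(\xi)-Q(h)=e$ and $\Lambda(\xi)-z=c$. For $\Phi\in C^2(\mathbb R)$ with $\Phi''>0$, let
\[
\mathcal E(h,z)=\int_0^\xi\Phi'(V(s))\,ds+\int_\xi^h\Phi'(\Lambda(s)-z)\,ds .
\]
The partial derivative of the right side with respect to $\xi$ vanishes, and $\xi$ is a Lipschitz function of $z$. So $\mathcal E$ is $C^1$, and along solutions
\begin{equation}\label{identity}
\dot{\mathcal E}=\Phi'(v)\,r+\dot z\,W=\Phi(w)-\Phi(v)-\mathcal D,
\end{equation}
where
\[
W=\int_h^\xi\Phi''(\Lambda(s)-z)\,ds,\qquad \mathcal D=\int_v^w(w-\omega)\Phi''(\omega)\,d\omega-\dot z\,W .
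\]

If all vehicles use the same $\Phi$, the terms $\Phi(w)-\Phi(v)$ cancel around the ring. This gives the following criterion.

\begin{lem}\label{lem:lasalle}
Suppose that $\mathcal D_j\ge0$ on $X_L$ for all $j$, with a common $\Phi$. Suppose also that $e_j=r_j=0$ for all $j$ along any solution that is defined on $\mathbb R$, stays in a compact subset of $X_L$, and has all $\mathcal D_j\equiv0$. Then the equilibrium attracts every solution in $X_L$.
\end{lem}

\begin{proof}
The sum $\sum_j\mathcal E_j$ is nonincreasing. By Lemma \ref{lem:compact} and LaSalle's principle, at any limit point all vehicles have a common speed $v=V_j(h_j)$. If $v>\bar v$, then $h_j>\bar h_j$ for all $j$, which contradicts $\sum h_j=L$. Likewise $v<\bar v$ is impossible. Hence $v=\bar v$ and $h_j=\bar h_j$.
\end{proof}

\subsection{Mixtures of Bando--FTL laws}

\begin{proof}[Proof of Theorem \ref{thm:bando}]
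Clearly (3) implies (2), and (2) implies (1) by Theorem \ref{thm:local}. Assume (1). Local stability follows from Theorem \ref{thm:local}, so it remains to prove convergence.

Take $\Phi(v)=v^2/2$ and, for each vehicle, $\Lambda(h)=ah-b/h$ with its own $a$ and $b$. By \eqref{disc}, $Q'\ge a/2$ almost everywhere. Moreover $\dot z=a(r-e)$ and $W=\xi-h$. With $p=a(\xi-h)$,
\[
\mathcal D=\tfrac12r^2-p(r-e)=\tfrac12(r-p)^2+p\big(e-\tfrac12p\big).
\]
Since $e=Q(\xi)-Q(h)$ has the sign of $p$ and $|e|\ge|p|/2$, both terms are nonnegative. If $\mathcal D=0$, then $r=p=2e$.

Along a solution with $\mathcal D\equiv0$, we thus have $\dot z=a\dot h/2$, so $z=z_0+ah/2$ for a constant $z_0$. It follows that
\[
\dot h=p=a\big(Q^{-1}(z_0+ah/2)-h\big).
\]
The right side is nonincreasing in $h$, because $Q^{-1}$ is $(2/a)$-Lipschitz. If $\dot h$ is nonzero at some time, then $|\dot h|$ is at least as large at all earlier times, and $h$ is unbounded. So a bounded solution on $\mathbb R$ has $r=e=0$, and Lemma \ref{lem:lasalle} applies.
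\end{proof}

\subsection{Late brakers and late starters}\label{sec:windows}

From now on $f^0$ is a Bando--FTL law with $a\ge4\kappa$, where $\kappa=\sup V'$. We put $\lambda=2\kappa$ and choose $\Lambda$ with
\[
\Lambda'(h)=\max(\lambda,\,b/h^2).
\]
Then $Q'\ge\kappa$, so $|V(\xi)-V(h)|\le|e|$. Hence $c-v$ lies between $e$ and $2e$. For a law $f$ we have
\[
\dot z=\big(\Lambda'(h)-b/h^2\big)r-ae-(f-f^0).
\]
The coefficient of $r$ lies in $[0,\lambda]$, and $a\ge2\lambda$. Therefore
\begin{equation}\label{prompt}
e\ge0\ \text{ and }\ f\ge f^0\qquad\Longrightarrow\qquad \dot z\le\lambda r_+-\lambda(c-v).
\end{equation}

\medskip
{\bf Windows.}
Choose $h_*\in(h_0,h_1)$, a speed unit $A>0$ and a length unit $D>0$. With $v_*=V(h_*)$, define
\[
y=\frac{h-h_*}{D},\qquad u=\frac{v-v_*}{A},\qquad \rho=\frac rA,\qquad g=\frac{D}{A^2}\,f .
\]
In the time unit $D/A$, a vehicle obeys $\dot y=\rho$ and $\dot u=g$. We write $g^0$ for the rescaled $f^0$. The \emph{mirror image} of a statement is obtained by changing the signs of $y,\rho,u,g$.

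Also choose $0<\eps\le10^{-3}$, $0<\eta\le\eps$ and $0<\zeta\le\eps/2$. These data form a \emph{window} if:
\begin{itemize}
\item[(C1)] $h_*>3D$, $b/h^2\le\lambda$ for $|y|\le3$, and $2A\le\lambda\eps^2D$;
\item[(C2)] there are $H^\pm$ with $V(H^\pm)=v_*\pm A$ and $|H^\pm-h_*|\le\eps^2D$;
\item[(C3)] $g^0\ge-\eta$ whenever $2\le y\le3$, $u\le2$, $\rho\ge-3$ and $v\in[0,\vm]$, and the mirror image holds too.
\end{itemize}
The \emph{strip} of the window is $\{|y|\le3\}$, and its \emph{range} is the interval $J=[v_*-8\kappa D,\,v_*+8\kappa D]$. Note that $A\le\kappa D$.

Fix a smooth nondecreasing $\theta$ with $\theta=0$ on $(-\infty,0]$ and $\theta=1$ on $[1,\infty)$. Fix a smooth convex $\sigma$ with $\sigma'>0$, $\sigma>-2$, and $\sigma(x)=x$ for $x\ge-1$. Define
\begin{gather}
C(y,u)=\eta+\theta\Big(\frac{1+u}{\zeta}-1\Big)\Big[\eps+\frac1\eps\,\theta\Big(\frac{-1-y}{\eps^2}-1\Big)\Big],\label{cap}\\
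k(y,\rho,u)=\frac{\theta(y+3)\,\theta(\rho+3)\,\theta(2-u)}{C(y,u)}.\notag
\end{gather}
The \emph{late braker} of the window is the law
\[
g^B=\frac{\sigma(k\,g^0)}{k}\quad\text{where }|y|\le3\text{ and }k>0,\qquad g^B=g^0\quad\text{elsewhere}.
\]
The \emph{late starter} is given in the same way by $g^S=-\sigma(-\check k\,g^0)/\check k$, where $\check k(y,\rho,u)=k(-y,-\rho,-u)$.

We have $g^S\le g^0\le g^B$. The function $C$ is a cap on braking, which is small for $y\ge-1$ and large for $y$ slightly below $-1$. More precisely,
\begin{equation}\label{sandwich}
-2C\le g^B\le\max(g^0,-C)\qquad\text{for }|y|\le2,\ |\rho|\le2,\ |u|\le1 .
\end{equation}

\begin{lem}\label{lem:soft}
Both laws are softenings of $f^0$. Where the late starter $f$ differs from $f^0$, the state is in the strip and
\begin{equation}\label{where}
v\ge v_*-2A,\qquad r\le3A,\qquad \eta A^2/D\le f<f^0\le(5a+3\lambda)\kappa D .
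\end{equation}
The mirror image holds for the late braker.
\end{lem}

\begin{proof}
We have $g^B=g^0$ wherever $kg^0\ge-1$. Since $k\le1/\eta$, this includes the set $\{g^0\ge-\eta\}$. It also includes a neighborhood of $\{k=0\}$ and, by (C3), the part of the strip where $y\ge2$. So $g^B$ has the required regularity. Where $g^B\ne g^0$, we have $g^0<g^B<-1/k\le-\eta$.

The function $\sigma(kx)/k$ has a positive derivative in $x$. It is nondecreasing in $k$, since $s\sigma'(s)\ge\sigma(s)$ by convexity. Moreover $k$ is nondecreasing in $y$ and $\rho$, and nonincreasing in $u$. The sign conditions follow, and the late starter is treated in the same way.

The first two bounds in \eqref{where} come from the support of $\check k$. With (C1), they give $f^0\le a(3\kappa D+2A)+3\lambda A$, and hence the last bound.
\end{proof}

We can give one law a late behavior in several windows, provided that their strips are disjoint and locally finite in $[0,\infty)$. The result is again a softening. The next lemma provides all the global stability that we need.

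\begin{lem}\label{lem:stable}
Consider such a family of windows, with disjoint ranges. Suppose that every vehicle of a ring follows $f^0$ outside the strips, and follows $f^0$, the late braker or the late starter in each strip. If no window has both a late braker and a late starter in the ring, then the ring is globally stable.
\end{lem}

\begin{proof}
Local stability follows from Theorem \ref{thm:local}. Fix $L$. Only finitely many strips meet $(0,L]$, and for each of them we put $\Gamma=\lambda D/(\eta A^2)$. Choose a positive continuous function $\Phi''$ such that, on the range $J$ of each of these windows,
\[
\Phi''(\omega)=
\begin{cases}
\exp(-\Gamma\omega)&\text{if the ring contains a late starter of this window},\\
\exp(\Gamma\omega)&\text{otherwise}.
\end{cases}
\]
By Lemma \ref{lem:lasalle}, it suffices to show that $\mathcal D>0$ unless $e=r=0$. If $e=0$, then $W=0$ and this is clear.

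Suppose that $e>0$, so that $\xi>h$ and $c>v$. Put
\[
I=\int_v^c\Phi''(\omega)\,d\omega,\qquad M=\frac1I\int_v^c(\omega-v)\Phi''(\omega)\,d\omega\in(0,\,c-v).
\]
We claim that
\begin{equation}\label{key}
\dot z<\lambda\,(r-M)_+ .
\end{equation}
If $f\ge f^0$, this follows from \eqref{prompt}. Otherwise the vehicle is a late starter in a strip, and \eqref{where} holds. Then $[v,c]\subset J$, because
\[
v_*-2A\le v<c\le2V(h)-v\le v_*+6\kappa D+2A .
\]
Thus $M$ is the mean of a truncated exponential distribution of rate $\Gamma$, and $M<1/\Gamma$. Since $\Lambda'(h)=\lambda$ in the strip,
\[
\dot z=\lambda r-f\le\lambda(r-1/\Gamma)<\lambda(r-M).
\]
This proves \eqref{key}.

The substitution $\omega=\Lambda(s)-z$ gives $0<W\le I/\lambda$. Hence
\[
\dot z\,W<(r-M)_+\,I=\Big(\int_v^c(w-\omega)\Phi''(\omega)\,d\omega\Big)_+\le\int_v^w(w-\omega)\Phi''(\omega)\,d\omega,
\]
that is, $\mathcal D>0$. The case $e<0$ is the mirror image. It uses the weight $\exp(\Gamma\omega)$ in the windows that have a late braker.
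\end{proof}

The last lemma of this section says that a late braker cannot raise a peak.

\begin{lem}\label{lem:trap}
Consider a window and a vehicle whose law is a softening with $f\ge f^0$ in the strip. Suppose that $|y|\le2$ and $w\le v_*+A$ on $[0,T]$. If
\begin{equation}\label{quadrant}
v\le v_*+A\qquad\text{and}\qquad z\le Q(H^+)
\end{equation}
at time $0$, then \eqref{quadrant} and $h\le H^+$ hold on $[0,T]$. Condition \eqref{quadrant} is satisfied when $|u|\le1$ and $y\le-\eps^2$. The mirror image, with $H^-$, holds as well.
\end{lem}

\begin{proof}
Under \eqref{quadrant}, $\Lambda(h)=z+v\le\Lambda(H^+)$, so $h\le H^+$. In the coordinates $(v,z)$, the set \eqref{quadrant} is a quadrant and the vector field is locally Lipschitz. It therefore suffices to check the direction of the field on the two sides.

On the side $v=v_*+A$, we have $e\le0$ and $r\le0$. So $f^0\le0$, and $\dot v\le0$. On the side $z=Q(H^+)$, we have $c=v_*+A$, so $e\ge0$ and $r_+\le c-v$. Then \eqref{prompt} gives $\dot z\le0$.

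Finally, if $|u|\le1$ and $y\le-\eps^2$, then $z\le\Lambda(H^+)-\lambda\eps^2D-v_*+A\le Q(H^+)$ by (C1).
\end{proof}

\section{Two-phase traffic flow}\label{sec:two}

We now show that late brakers and late starters of the same window sustain a wave. We work in the rescaled variables and describe the two types by differential inequalities, so that the result can be reused in Section \ref{sec:multi}.

Let $y_j,u_j\in C^1([0,T])$, for $j\in\mathbb Z/n\mathbb Z$, satisfy $|u_j|\le1$ and $\dot y_j=u_{j+1}-u_j$. Vehicle $j$ is of \emph{type B} if
\begin{itemize}
\item[(W1)] $y_j\le\eps$;
\item[(W2)] $\dot u_j\ge-3/\eps$ always, and $\dot u_j\ge-4\eps$ when $y_j\ge-1$;
\item[(W3)] $\dot u_j\le-1/\eps$ when $y_j\le-1-3\eps^2$ and $1+u_j\ge\eps$;
\item[(W4)] $\dot u_j\le\dfrac{\eps}{4n}+\dfrac\eps4(1+u_{j+1})-\min(\eps,1+u_j)$ when $y_j\le-\eps$.
\end{itemize}
It is of \emph{type S} if the mirror image holds. We define the nominal headways $(y_j^-,y_j^+)$ to be $(-1,0)$ for type B and $(0,1)$ for type S.

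\begin{lem}\label{lem:wave}
Let $0<\delta\le10^{-3}/(R+1)$ and $\eps=20^{-R-2}\delta$. Suppose that each vehicle is of type B or S, that both types occur, and that at most $R$ consecutive vehicles have the same type. Let $K$ be an integer with
\[
\min(K,\,n-K)\ge\max\big(2,\ n/(R+1)\big).
\]
Put $\mu_j=+1$ for $1\le j\le K$ and $\mu_j=-1$ for $K<j\le n$, and suppose that
\begin{equation}\label{init}
|u_j(0)-\mu_j|\le\eps,\qquad |y_j(0)-y_j^{\mu_j}|\le\eps .
\end{equation}
Then $|y_j|\le1+5\delta$ on $[0,T]$. Moreover, for each $j$, every subinterval of $[0,T]$ of length $3n$ contains an interval of length $1/4$ on which $u_j\ge1-11\delta$, and another on which $u_j\le-1+11\delta$.
\end{lem}

\begin{proof}
We let $\mu_j$ evolve in time and call it the \emph{mode} of vehicle $j$. A vehicle of type B switches to $-1$ when $y_j$ reaches $-1$, and to $+1$ when $y_j$ reaches $-\eps$. A vehicle of type S switches to $+1$ when $y_j$ reaches $1$, and to $-1$ when $y_j$ reaches $\eps$. A \emph{phase} is a maximal time interval of constant mode. Each phase starts with $|y_j-y_j^{\mu_j}|\le\eps$. Since $|\dot y_j|\le2$, a phase that ends has lasted at least $2/5$.

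Let $d_j=|u_j-\mu_j|$. The \emph{defect} of a phase is the integral of $d_j$ over it. By (W2) and (W4), $\dot d_j\le4\eps$ within every phase. We call a vehicle \emph{settled} if it is in its initial phase or its current phase has lasted at least $1/10$. Averaging over the last $1/10$ of time, or using \eqref{init}, we get
\begin{equation}\label{settled}
d_j\le10\nu+2\eps\qquad\text{for a settled vehicle whose defect so far is at most }\nu .
\end{equation}

Let $T'\le T$ be the largest time such that all phases, truncated at $T'$, have defect at most $\delta$. We work on $[0,T']$ and show that all defects are at most $20^{R+1}\eps<\delta$. By continuity, this will give $T'=T$.

\medskip
{\bf Two fronts travel around the ring.}
Call $j$ \emph{aligned} if $\mu_j=\mu_{j+1}$, and a \emph{front} otherwise. We claim that:
\begin{itemize}
\item[(a)] only fronts switch;
\item[(b)] just before $j+1$ switches, $j$ is aligned and settled.
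\end{itemize}
We argue by induction on the switching times. Assume (a) and (b) before time $t$. Each earlier switch has passed a front from a vehicle to its follower, so there are exactly two fronts.

An aligned vehicle has been aligned since the start of its phase, with its leader in a single phase. Integrating $|\dot y_j|\le d_j+d_{j+1}$ gives
\begin{equation}\label{aligned}
|y_j-y_j^{\mu_j}|\le\eps+2\delta\le3\delta .
\end{equation}
Such a vehicle cannot switch at time $t$, which proves (a). If $j$ has been a front for a time $s$, then its leader has stayed in one phase during that time, and in the same way
\begin{equation}\label{front}
|y_j-y_j^{\mu_j}+2\mu_js|\le5\delta .
\end{equation}
Thus a vehicle that becomes a front switches after a time between $2/5$ and $3/5$. Also, every $y_j$ stays within $5\delta$ of $[y_j^-,y_j^+]$.

To prove (b), suppose that $j+1$ switches from $+1$ to $-1$ at time $t$. The opposite switch is the mirror image, with $n-K$ in place of $K$. Put $q_i=y_i-y_i^-$. The sum $\sum_iq_i$ is constant and at least $K-n\eps$, and $q_{j+1}(t)\le\eps$. There are two ways for (b) to fail.

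If $j$ is a front, then the two fronts are $j$ and $j+1$, and all other vehicles are aligned in mode $-1$. So $\sum q_i\le1+5\delta n$.

If $j$ is aligned but not settled, then $j-1$ became a front less than $1/10$ ago and still is one. By \eqref{front}, $q_{j-1}\le1/5+5\delta$. All vehicles other than $j-1,j,j+1$ are aligned in mode $-1$. So $\sum q_i\le6/5+5\delta n$.

In both cases
\[
K\le\tfrac65+6\delta n\le\tfrac35K+6\delta(R+1)K<K,
\]
a contradiction. This proves (b). Since each front advances by one vehicle in time at most $3/5$, every phase lasts at most $n$.

\medskip
{\bf Type B restores the troughs.}
We show that a phase of mode $-1$ of a vehicle $j$ of type B has defect at most $20\eps$. Write $x=1+u_j$ and $x_+=1+u_{j+1}$.

Suppose first that the phase starts with a switch at time $s$, so that $y_j(s)=-1$. By \eqref{settled} for the previous phase, $x(s)\ge1.9$. The leader is in mode $-1$ and is settled, since it is in its initial phase or switched at least $2/5$ earlier. By (b), it keeps this mode until time $s+1/10$. Hence $x_+\le11\delta\le1/50$ on $[s,s+1/10]$.

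By (W2), $x\ge1.1$ on $[s,s+\eps/4]$, so $\dot y_j=x_+-x\le-1$ there. On $[s+\eps/4,s+3\eps]$ we have $\dot y_j\le1/50$. Consequently
\[
y_j\le-1-3\eps^2\qquad\text{on }[s+3\eps^2,\,s+3\eps].
\]
By (W3), $x(s')\le\eps$ at some time $s'\le s+3\eps$. The defect up to $s'$ is at most $6\eps$, and this also covers the case where $T'$ comes first. For an initial phase we take $s'=0$.

By (W4), $\dot x<0$ when $x=\eps$. So for the rest of the phase $x\le\eps$ and
\[
\dot x\le\frac\eps{4n}+\frac\eps4\,x_+-x .
\]
The integral of $x_+$ over the phase is at most $\delta$ while $j$ is aligned, and at most $6/5$ while $j$ is a front. Integrating the inequality, we find that the defect after $s'$ is at most $\eps+\eps/4+\eps/2$. The claim follows.

\medskip
{\bf Type B transmits the peaks.}
Suppose that the leader's phases of mode $+1$ have defect at most $\nu$, where $\nu\ge20\eps$. Consider a phase of mode $+1$ of a vehicle $j$ of type B, and let $[s,s']$ be the part during which $j$ is aligned. By (W1),
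\[
\int_s^{s'}d_j=\int_s^{s'}d_{j+1}+y_j(s')-y_j(s)\le\nu+2\eps .
\]
If $j$ becomes a front at time $s'$, then it is settled, by (b) or because $s'=0$. So $d_j(s')\le10\nu+22\eps$ by \eqref{settled}. The phase lasts at most $3/5$ longer, with $\dot d_j\le4\eps$. Its total defect is therefore at most $11\nu+28\eps\le20\nu$.

\medskip
{\bf Conclusion.}
By the mirror image of the step on troughs, phases of mode $+1$ of type S have defect at most $20\eps$. Each vehicle of type B is at most $R$ places behind one of type S. So all phases of mode $+1$ have defect at most $20^{R+1}\eps$. The same holds for mode $-1$ by symmetry, and hence $T'=T$.

The bound on $y_j$ was obtained in the first step. An interval of length $3n$ contains two consecutive complete phases of each vehicle. On the last $1/4$ of each of them, \eqref{settled} gives $d_j\le11\delta$.
\end{proof}

We next check that a late braker satisfies (W2)--(W4). We allow a small error in the headway, which will be needed in Section \ref{sec:multi}.

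\begin{lem}\label{lem:check}
Suppose that $\eta=\eps$ or $\zeta\le\eps/(8n)$. Consider a late braker with $|y|\le2$, $|\rho|\le2$ and $|u|\le1$. Let $|Y-y|\le\eps^2$ and $|u_+|\le1$, and assume that
\begin{equation}\label{stiff}
g^0\le-2\eps^{-2}(1+u)+\frac\eps4(1+u_+)\qquad\text{if }y\le-\eps/2 .
\end{equation}
Then (W2)--(W4) hold with $(Y,u,u_+)$ in place of $(y_j,u_j,u_{j+1})$. The mirror image holds for a late starter.
\end{lem}

\begin{proof}
We use \eqref{cap} and \eqref{sandwich}. We always have $2C\le3/\eps$, and $C\le2\eps$ when $Y\ge-1$. This gives (W2).

In the region of (W3), we have $C\ge1/\eps$, and \eqref{stiff} gives $g^0\le-1/\eps$. So (W3) holds.

In the region of (W4), $g^0$ is at most the right side of (W4), by \eqref{stiff}. The same is true of $-C$. Indeed, $C\ge\eps$ if $\eta=\eps$ or $1+u\ge2\zeta$. In the remaining case $1+u\le\eps/(4n)$, and the right side of (W4) is nonnegative.
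\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:large}]
Take $\delta=\min\big(\gamma/6,\,10^{-3}/(R+1)\big)$, $\eps=20^{-R-2}\delta$, $\eta=\eps$ and $\zeta=\eps/2$. Let $(h_0,h_1)$ be the interval on which the translated function $V$ increases, and put
\[
A=v_*=\frac{\vm}2,\qquad h_*=V^{-1}(v_*),\qquad D=\frac{h_*}4,\qquad H^-=h_0,\qquad H^+=h_1 .
\]
As $\ell\to\infty$, we have $D\to\infty$, while $A$ and $h_1-h_0$ stay fixed. So (C1) and (C2) hold for large $\ell$. For $\eps^2\le|y|\le3$,
\[
g^0=\frac{aD}{A}\,(\operatorname{sign}y-u)+\beta\rho,\qquad 0\le\beta\le\frac b{AD}.
\]
Here $|u|\le1$ on the whole state space. For large $\ell$ we therefore obtain (C3), as well as \eqref{stiff} and its mirror image, with $u_+=u+\rho$.

Let the two laws be the late braker and the late starter of this window. Part (1) follows from Lemma \ref{lem:stable}.

For part (2), let $n_1$ and $n_2$ be the numbers of late brakers and late starters. The bound on runs gives $n_1,n_2\ge n/(R+1)$, so $K=n_1$ is allowed in Lemma \ref{lem:wave}. Take initial data with $|u_j|<1$, $|u_j-\mu_j|<\eps$, and
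\begin{equation}\label{data}
y_j-y_j^{\mu_j}\in
\begin{cases}
(-\eps,\,-2\eps^2)&\text{for late brakers},\\
(2\eps^2,\,\eps)&\text{for late starters}.
\end{cases}
\end{equation}
We have $\sum_jy_j^{\mu_j}=K-n_1=0$. So, on this open set, $\sum_jy_j$ takes all values in
\[
\big(-n_1\eps+2n_2\eps^2,\ n_2\eps-2n_1\eps^2\big).
\]
Since $n_1,n_2>3n\eps$, this interval contains $[-n\eps^2,n\eps^2]$. By (C2), the open set therefore meets $X_L$ for every $\bar v\in(0,\vm)$.

As long as all $|y_j|\le2$, Lemma \ref{lem:trap} gives (W1), and Lemma \ref{lem:check} gives (W2)--(W4), together with their mirror images. Lemma \ref{lem:wave} then improves the bound to $|y_j|\le1+5\delta$. So the lemma applies for all $T$, and part (2) follows because $11\delta A\le\gamma\vm$.
\end{proof}

\section{Multi-phase traffic flow}\label{sec:multi}

Different pairs of populations can be made to conflict in different windows. This produces an arbitrary pattern of incompatibilities.

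\begin{thm}\label{thm:graph}
Let $f^0$ be a Bando--FTL law with $h_1=\infty$ and $a\ge4\sup V'$. Let $\gamma>0$, and let $\mathcal G$ be a simple graph on $\{1,\dots,m\}$. There are softenings $f^1,\dots,f^m$ of $f^0$, with $\sup|f^i-f^0|\le\gamma$, such that the following holds for every ring with $n_i$ vehicles of law $f^i$, in any order.
\begin{itemize}
\item[(1)] If no two of the populations present are adjacent in $\mathcal G$, then the ring is globally stable.
\item[(2)] If $i$ and $i'$ are adjacent, with $n_i,n_{i'}\ge1$ and $n_i+n_{i'}\ge4$, then the ring carries waves at all speeds of a nonempty open set.
\end{itemize}
In particular, a ring in which every population present has at least two vehicles is globally stable if and only if these populations form an independent set of $\mathcal G$.
\end{thm}

\begin{proof}
{\bf The laws.}
We use one window for each edge and each integer $N\ge4$. Choose distinct centers $h_*>h_0$ that tend to infinity and satisfy $b/h_*^2<\lambda$. Their speeds $v_*$ are distinct and accumulate only at $\vm$. We can therefore choose the lengths $D$ so small that the ranges are disjoint, the strips are disjoint and contained in $\{h>h_0,\ b/h^2\le\lambda\}$, and $(5a+3\lambda)\kappa D\le\gamma$.

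In a window with index $N$, take
\[
R=N,\qquad \delta=\frac{10^{-3}}{N+1},\qquad \eps=20^{-N-2}\delta,\qquad \zeta=\frac{\eps}{8N},\qquad \eta=\frac{\zeta}{7N}.
\]
It remains to choose $A$. As $A\to0$,
\[
g^0=\frac{aD}{A^2}\big(V(h_*+Dy)-v_*\big)+O(1/A),
\]
uniformly for $|y|\le3$ and bounded $\rho,u$. Since $V$ is strictly increasing in the strip, and $g^0$ is monotone in $\rho$ and $u$, a small $A$ gives (C1)--(C3). It also gives
\begin{gather}
|H^\pm-h_*|\le\eps^2D/N,\label{narrow}\\
g^0\le-4\eps^{-2}\qquad\text{for }-2\le y\le-\eps/2,\ |\rho|\le2,\ |u|\le1,\label{verystiff}
\end{gather}
and the mirror image of \eqref{verystiff}.

In the strip of this window, one end of the edge is the late braker and the other is the late starter. All other populations follow $f^0$ there, and all populations follow $f^0$ outside the strips. Lemma \ref{lem:soft} shows that these laws are softenings within $\gamma$ of $f^0$. Lemma \ref{lem:stable} gives part (1).

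\medskip
{\bf The initial data.}
For part (2), take the window of the edge $\{i,i'\}$ with $N$ equal to the total number of vehicles. Call the $n'=n_i+n_{i'}$ vehicles of these two populations \emph{active}, and the others \emph{neutral}. For an active vehicle $j$, let $Y_j$ be the sum of $y_j$ and of the rescaled headways of the neutral vehicles between $j$ and the next active vehicle $j^+$ ahead of it. Then $\dot Y_j=u_{j^+}-u_j$. We will apply Lemma \ref{lem:wave} to the $n'$ pairs $(Y_j,u_j)$, with $K=2$.

Start each neutral vehicle close to $(h_*,v_*)$, so that \eqref{quadrant} and its mirror image hold strictly. By \eqref{narrow}, we then have $|Y_j-y_j|\le\eps^2$. Start the active vehicles with
\[
|u_j|<1-\zeta,\qquad |u_j-\mu_j|<\eps,
\]
and with \eqref{data} for $Y_j$ in place of $y_j$. Late brakers then have $y_j\le-\eps^2$ and satisfy \eqref{quadrant}, and late starters satisfy its mirror image.

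These data contain a nonempty open set of states. All their headways exceed $h_0$, so their lengths $L$ correspond to a nonempty open set of speeds in $(0,\vm)$.

\medskip
{\bf The waves persist.}
Suppose that on $[0,T]$,
\begin{equation}\label{boot}
|y_j|\le2\ \text{ for all }j,\qquad u_j\ge-1\ \text{ for late brakers},\qquad u_j\le1\ \text{ for late starters}.
\end{equation}
Apply Lemma \ref{lem:trap} successively to the vehicles behind each late starter, up to the next late starter. All late brakers and neutral vehicles then have $u_j\le1$ and, by \eqref{narrow}, $y_j\le\eps^2/N$. By the mirror image, all late starters and neutral vehicles have $u_j\ge-1$ and $y_j\ge-\eps^2/N$.

Thus all $|u_j|\le1$, we have $|Y_j-y_j|\le\eps^2$, and (W1) holds for $Y_j$. By \eqref{verystiff}, condition \eqref{stiff} holds with $u_+=u_{j^+}$. Lemma \ref{lem:check} gives (W2)--(W4), so Lemma \ref{lem:wave} applies on $[0,T]$.

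We show that the inequalities in \eqref{boot} are strict. For the headways this follows from $|Y_j|\le1+5\delta$. Suppose that a late braker reaches $u_j=-1$. Since the last time at which $u_j=-1+\zeta$, its cap has been $C=\eta$, so $\dot u_j\ge-2\eta$. It has therefore spent a time at least $\zeta/(2\eta)>3N\ge3n'$ with $u_j\le-1+\zeta$. This contradicts Lemma \ref{lem:wave}. Late starters are treated in the same way.

By continuity, \eqref{boot} holds for all time. Each active vehicle then has infinitely many intervals of length $1/4$ with $u_j\ge1-11\delta$, and infinitely many with $u_j\le-1+11\delta$. On these intervals, the mean rescaled speed of each neutral vehicle in the group directly behind it differs from its own by at most $8\eps^2$. So no vehicle has a convergent speed.
\end{proof}

\begin{rmk}
If only rings of at most $N$ vehicles are considered, then one window per edge is enough. These windows can be placed arbitrarily close to any equilibrium headway $\bar h$ with $b/\bar h^2<2\sup V'$.
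\end{rmk}

\begin{rmk}
We do not know whether the bound on runs can be removed from Theorem \ref{thm:large}. Nor do we know whether three populations can carry waves when every ring made of two of them is globally stable.
\end{rmk}

\begin{thebibliography}{99}

\bibitem{AKMR}
A. Aw, A. Klar, T. Materne and M. Rascle.
Derivation of continuum traffic flow models from microscopic follow-the-leader models.
\emph{SIAM J. Appl. Math.}, 63:259--278, 2002.

\bibitem{Bando}
M. Bando, K. Hasebe, A. Nakayama, A. Shibata and Y. Sugiyama.
Dynamical model of traffic congestion and numerical simulation.
\emph{Phys. Rev. E}, 51:1035--1042, 1995.

\bibitem{Barlovic}
R. Barlovic, L. Santen, A. Schadschneider and M. Schreckenberg.
Metastable states in cellular automata for traffic flow.
\emph{Eur. Phys. J. B}, 5:793--800, 1998.

\bibitem{CGK}
F. Cao, X. Gong and A. Keimer.
Analysis of the long-term behavior of the ``Bando--follow-the-leader'' car-following model.
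arXiv:2603.00300, 2026.

\bibitem{CLL}
G.-Q. Chen, C. D. Levermore and T.-P. Liu.
Hyperbolic conservation laws with stiff relaxation terms and entropy.
\emph{Comm. Pure Appl. Math.}, 47:787--830, 1994.

\bibitem{Cui}
S. Cui, B. Seibold, R. Stern and D. B. Work.
Stabilizing traffic flow via a single autonomous vehicle: possibilities and limitations.
In \emph{IEEE Intelligent Vehicles Symposium}, pages 1336--1341, 2017.

\bibitem{ET}
M. Ehrhardt and A. Tordeux.
Stability of heterogeneous linear and nonlinear car-following models.
arXiv:2408.07549, 2024.

\bibitem{GHR}
D. C. Gazis, R. Herman and R. W. Rothery.
Nonlinear follow-the-leader models of traffic flow.
\emph{Oper. Res.}, 9:545--567, 1961.

\bibitem{HPX}
A. Hayat, B. Piccoli and S. Xiang.
Stability of multi-population traffic flows.
\emph{Netw. Heterog. Media}, 2023, doi:10.3934/nhm.2023038. Numbering follows the January 2022 version, arXiv:2201.00381.

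\bibitem{KTP}
I. Karafyllis, D. Theodosis and M. Papageorgiou.
Nonlinear adaptive cruise control of vehicular platoons.
arXiv:2007.07054, 2020.

\bibitem{Mason}
A. D. Mason and A. W. Woods.
Car-following model of multispecies systems of road traffic.
\emph{Phys. Rev. E}, 55:2203--2214, 1997.

\bibitem{MO}
T. G. Moln\'ar and G. Orosz.
Destroying phantom jams with connectivity and automation: nonlinear dynamics and control of mixed traffic.
\emph{Transportation Science}, 2024, doi:10.1287/trsc.2023.0498.

\bibitem{OWK}
G. Orosz, R. E. Wilson and B. Krauskopf.
Global bifurcation investigation of an optimal velocity traffic model with driver reaction time.
\emph{Phys. Rev. E}, 70:026207, 2004.

\bibitem{Stern}
R. E. Stern et al.
Dissipation of stop-and-go waves via control of autonomous vehicles: field experiments.
\emph{Transp. Res. Part C}, 89:205--221, 2018.

\bibitem{Sugiyama}
Y. Sugiyama et al.
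Traffic jams without bottlenecks: experimental evidence for the physical mechanism of the formation of a jam.
\emph{New J. Phys.}, 10:033001, 2008.

\bibitem{Willems}
J. C. Willems.
Dissipative dynamical systems, Part I: General theory.
\emph{Arch. Rational Mech. Anal.}, 45:321--351, 1972.

\end{thebibliography}
\end{document}
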